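# A short proof of the cost advantage of multi-fidelity designs for computer experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the simulation cost of multi-fidelity computer experiments under an autoregressive Gaussian process model. Chen and Tuo (2024) bounded the cost of their multi-level Gaussian process (MLGP) design from above and the cost of every single-fidelity design from below, showing that the former is of smaller order. We give a short proof of both bounds for all dimensions and all Matérn smoothness parameters. The kriging error rates imported by the original argument are proved as well, using Lagrange interpolation in one variable and Plancherel's identity. The same argument shows that no fixed design, nested or not, improves on the order of the MLGP cost.

**Highlights**

- Both cost bounds are read off from one error identity.
- The kriging upper bound is proved on a single ray, without multivariate approximation theory.
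- One cost formula covers all three regimes, and no optimization problem is solved.

*Keywords:* kriging, autoregressive models, multi-level approximation, cost complexity

## 1. Introduction

An expensive computer simulation is commonly replaced by a surrogate fitted to a limited number of runs. Many codes can also be run at several levels of fidelity, with the more accurate levels costing more. The autoregressive model of Kennedy and O'Hagan (2000) is the standard way to combine such runs. A basic question is how much can be saved by using several levels instead of one.

Chen and Tuo (2024) answered this question for a model with infinitely many levels. Their main result, Theorems 5 and 6 in Section 4.3 of their paper, consists of an upper bound on the cost of the MLGP design and a lower bound on the cost of single-fidelity designs. Their argument starts from three preliminary theorems and a Lagrange multiplier calculation. It then estimates two cost terms in each of three regimes, and minimizes the single-fidelity cost over the level by calculus. The analytic input is a pair of kriging error rates from Tuo and Wang (2020). These rest on radial basis function approximation in reproducing kernel Hilbert spaces (Wu and Schaback, 1993; Wendland, 2004) and on average-case complexity (Papageorgiou and Wasilkowski, 1990).

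Cost bounds with three regimes go back to multi-level Monte Carlo (Giles, 2008; Cliffe et al., 2011). Related analyses exist for stochastic collocation (Teckentrup et al., 2015), kernel interpolation (Sung et al., 2022) and multi-level Gaussian processes (Salatovic et al., 2026). Giles (2013, Section 1.2) explains the three regimes by a single cost formula for real-valued sample sizes. We use the analogous formula and observe that rounding changes it by only a constant factor.

This note proves the result of Chen and Tuo directly from the Matérn spectral density. The main simplification is in the kriging upper bound. The usual proof constructs stable weights on scattered design points that reproduce multivariate polynomials. We instead extrapolate the kriging residual along a ray through *one* design point. The other nodes need not belong to the design, because their weights are small enough for their contribution to be absorbed. We have not seen this variant elsewhere. The cone geometry and the absorption of half a supremum are borrowed from the norming-set method, where they are applied to polynomials (Jetter et al., 1999; Wendland, 2004, Chapter 3).

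The remaining ingredients are known. The kriging lower bound uses a classical bump-function argument (Pitt, 1978; Schaback, 1995; see also Karvonen, 2022). The decoupling of nested designs appears in Kennedy and O'Hagan (2000), Le Gratiet and Garnier (2014), and Chen and Tuo (2024). We prove both in the form needed, and use no theorem from these papers.

Section 2 reviews Gaussian process regression, and Section 3 describes the model. Section 4 states the design and the results, and Section 5 concludes. All proofs are in the Appendix.

## 2. Review of Gaussian process regression

Let $\Omega\subset\mathbb R^d$ be a nonempty compact region with volume $|\Omega|$. As in Tuo and Wang (2020), we assume an interior cone condition: there are $\rho>0$ and $\varphi\in(0,\pi/2)$ such that each $x\in\Omega$ has a unit vector $\xi$ with
$$
\{x+tv:\ 0\le t\le\rho,\ |v|=1,\ v\cdot\xi\ge\cos\varphi\}\subset\Omega .
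$$

Let $Z$ be a centered stationary Gaussian process with unit variance and Matérn correlation function $\Phi$ of smoothness $\nu>0$. Thus $\Phi(x)=\int e^{\mathrm i\omega\cdot x}f(\omega)\,d\omega$, where $f(\omega)$ is proportional to $(\gamma^2+|\omega|^2)^{-\nu-d/2}$ for some $\gamma>0$ (Stein, 1999). We need only that, for real $b_j$,
$$
E\Big(\sum_j b_jZ(x_j)\Big)^2=\int_{\mathbb R^d}\Big|\sum_j b_je^{\mathrm i\omega\cdot x_j}\Big|^2f(\omega)\,d\omega,
\qquad f(\omega)\asymp(1+|\omega|)^{-2\nu-d}. \tag{1}
$$
Throughout, $\lesssim$ denotes an inequality up to a positive constant, and $\asymp$ means that it holds in both directions. Constants may depend on $\Omega$, on the model and cost parameters, and on the constants $A$ and $p$ below. They do not depend on the accuracy, the level, or the particular design.

For a finite set $\mathcal X\subset\Omega$, define the kriging residual and its integrated variance by
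$$
R_{\mathcal X}(x)=Z(x)-E[Z(x)\mid Z(\mathcal X)],
\qquad V(\mathcal X)=\int_\Omega E R_{\mathcal X}(x)^2\,dx .
$$
The conditional expectation is linear in $Z(\mathcal X)$. The residual vanishes on $\mathcal X$, and $V(\emptyset)=|\Omega|$.

## 3. The autoregressive model with infinitely many fidelity levels

In the model of Chen and Tuo (2024), the response at level $i\ge0$ and the target function are
$$
y_i=\sum_{j=0}^i\delta_j,\qquad y_\infty=\sum_{j=0}^\infty\delta_j .
$$
The processes $\delta_j\sim GP(0,\lambda^{2j}\sigma^2\Phi)$ are independent, with $0<\lambda<1$ and $\sigma>0$, so the series converges in mean square. One run at level $i$ costs $C_i$, where $C_ba^i\le C_i\le C_aa^i$ for constants $C_a,C_b>0$ and $a>1$. We write $a=e^\alpha$ and $\lambda^2=e^{-\beta}$.

## 4. Multi-fidelity designs and their cost

### 4.1. Designs with fixed precision

A design consists of finite sets $\mathcal X_0,\dots,\mathcal X_K\subset\Omega$, with level $i$ run on $\mathcal X_i$. We put $\mathcal X_i=\emptyset$ for $i>K$. With $n_i=\#\mathcal X_i$, the cost of the design is $\sum_i n_iC_i$, and its kriging predictor is
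$$
\hat y_K(x)=E[y_K(x)\mid y_0(\mathcal X_0),\dots,y_K(\mathcal X_K)] .
$$
A predictor $\hat y$, meaning any measurable function of $x$ and the data, has *accuracy* $\epsilon$ if $E\|y_\infty-\hat y\|_{L^2(\Omega)}^2\le\epsilon^2$.

### 4.2. The MLGP design

A design is *nested* if $\mathcal X_K\subset\dots\subset\mathcal X_0$. For nested designs, one identity accounts for both the interpolation error and the truncation error.

**Theorem 1.** *For every nested design,*
$$
E\|y_\infty-\hat y_K\|_{L^2(\Omega)}^2=\sigma^2\sum_{i=0}^\infty\lambda^{2i}V(\mathcal X_i), \tag{2}
$$
*and no predictor based on the same data has a smaller error.*

To estimate $V$, recall the fill distance and the separation radius,
$$
h_{\mathcal X}=\sup_{x\in\Omega}\min_{x'\in\mathcal X}|x-x'|,
\qquad q_{\mathcal X}=\tfrac12\min_{x\ne x'\in\mathcal X}|x-x'| .
$$
Fix $A>0$. We call $\mathcal X$ *quasi-uniform* if it is a single point or if $h_{\mathcal X}\le Aq_{\mathcal X}$.

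**Theorem 2.** *There are constants $p,c>0$ such that, for every $\mathcal X\subset\Omega$ with $n\ge1$ points:*

*(a) $V(\mathcal X)\le p\,n^{-2\nu/d}$ if $\mathcal X$ is quasi-uniform;*

*(b) $V(\mathcal X)\ge c\,n^{-2\nu/d}$, with no condition on $\mathcal X$.*

Let $p$ be any constant for which (a) holds, and let $C_l=|\Omega|^{1/2}/(1-\lambda)$. For $0<\epsilon\le\epsilon_0:=\min\{1/2,C_l\sigma\}$, the MLGP design has
$$
K=\left\lceil\log_{\lambda^2}\frac{\epsilon^2}{2C_l^2\sigma^2}\right\rceil,
\qquad
n_i=\left\lceil\Big(\frac{2p\sigma^2S}{\epsilon^2}\Big)^{\frac d{2\nu}}\Big(\frac{\lambda^{2i}}{a^i}\Big)^{\frac d{d+2\nu}}\right\rceil
\quad(0\le i\le K), \tag{3}
$$
where
$$
S=\sum_{i=0}^K(a^i)^{\frac{2\nu}{d+2\nu}}(\lambda^{2i})^{\frac d{d+2\nu}} .
$$
The points may be placed in any way that satisfies the following assumption.

**Assumption 1.** The sets $\mathcal X_0,\dots,\mathcal X_K$ are nested and quasi-uniform.

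Such sets exist whenever $A\ge2$. Choose a sequence in $\Omega$ in which each point is as far as possible from its predecessors (see Pronzato and Zhigljavsky, 2021). The points of any initial segment $\mathcal X$ are then at least $h_{\mathcal X}$ apart. Since $n_i$ is nonincreasing in $i$, we may take the first $n_i$ points as $\mathcal X_i$.

### 4.3. Comparison with single-fidelity designs

The next two theorems are the main result of Chen and Tuo (2024). The first is stated here in two-sided form.

**Theorem 3.** *Let $0<\epsilon\le\epsilon_0$. For the design (3), under Assumption 1, the predictor $\hat y_K$ has accuracy $\epsilon$, and the total cost satisfies*
$$
C_\epsilon\asymp
\begin{cases}
\epsilon^{-d/\nu}, & 2\alpha\nu<d\beta,\\[2pt]
\epsilon^{-d/\nu}\,|\ln\epsilon^2|^{\frac{d+2\nu}{2\nu}}, & 2\alpha\nu=d\beta,\\[2pt]
\epsilon^{-2\alpha/\beta}, & 2\alpha\nu>d\beta .
\end{cases}
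$$

**Theorem 4.** *Suppose a single level $L$ is run at any $n\ge1$ points of $\Omega$, and some predictor based on these runs has accuracy $\epsilon>0$. Then the cost $C_\epsilon^{SL}=nC_L$ satisfies*
$$
C_\epsilon^{SL}\gtrsim\epsilon^{-\left(\frac d\nu+\frac{2\alpha}\beta\right)} .
$$

In particular, $C_\epsilon/C_\epsilon^{SL}\to0$ as $\epsilon\to0$ in all three regimes.

**Remark 1.** We have corrected two misprints in the source's description of the design. Its formula for $S$ gives $a^i$ the exponent $\nu/(d+2\nu)$, whereas the solution of its allocation problem has $2\nu/(d+2\nu)$. It also describes $\lceil\cdot\rceil$ as rounding down, although its feasibility argument rounds up. Either literal reading can only decrease $K$ and the $n_i$, so the upper bound on the cost holds for those readings too.

As in the source, Theorem 3 concerns small $\epsilon$. Some such restriction is necessary, since the middle bound tends to zero as $\epsilon\to1$.

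The following supplement is not needed for Theorems 3 and 4.

**Theorem 5.** *Let $0<\epsilon\le\epsilon_0$. Every nonempty design, nested or not, that admits a predictor with accuracy $\epsilon$ has cost $\gtrsim C_\epsilon$.*

## 5. Conclusion

Identity (2) explains the advantage of using several fidelity levels. Its first term forces at least a multiple of $\epsilon^{-d/\nu}$ input sites. Its tail forces the use of a level at which one run costs at least a multiple of $\epsilon^{-2\alpha/\beta}$. A single-fidelity design pays the product of these two quantities. The MLGP design pays only the larger one, with a logarithmic factor when they coincide. As in the source, the analysis assumes known hyper-parameters and designs chosen before any data are seen.

## Appendix A. Proofs of Theorems 1 and 2

### A.1. Proof of Theorem 1

By nesting, the families $(y_i(\mathcal X_i))_i$ and $(\delta_i(\mathcal X_i))_i$ determine each other through differences and partial sums. The $\delta_i$ with $i>K$ are centered and independent of these data. Hence $\hat y_K(x)$ is the conditional expectation of $y_\infty(x)$, and it minimizes the mean squared error at every $x$. By independence,
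$$
y_\infty(x)-\hat y_K(x)=\sum_{i\ge0}\Big(\delta_i(x)-E[\delta_i(x)\mid\delta_i(\mathcal X_i)]\Big).
$$
The summands are independent and centered, and the $i$th has the law of $\sigma\lambda^iR_{\mathcal X_i}(x)$. Adding the variances and integrating over $\Omega$ gives (2). ∎

### A.2. Proof of Theorem 2(a)

Write $R=R_{\mathcal X}$, $h=h_{\mathcal X}$ and $\|W\|=(EW^2)^{1/2}$. Put $M=\sup_{x\in\Omega}\|R(x)\|$, so that $M\le1$. We show that $M\lesssim h^\nu$.

*Extrapolation on a line.* Let $m=\lceil\nu\rceil$. Take the nodes $t_0=\tau\in(0,1)$ and $t_j=j$ for $1\le j\le m$. The Lagrange weights $w_j=\prod_{k\ne j}t_k/(t_k-t_j)$ satisfy $\sum_{j=0}^m w_jP(t_j)=P(0)$ for every polynomial $P$ of degree at most $m$. For $j\ge1$, the weight $w_j$ depends on $\tau$ only through the factor $\tau/(\tau-j)$. We can therefore fix $\tau$, depending only on $m$, so small that
$$
\sum_{j=1}^m|w_j|\le\tfrac12. \tag{4}
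$$
The function $G(z)=1-\sum_{j=0}^mw_je^{\mathrm it_jz}$ is bounded on $\mathbb R$, and its derivatives of orders $0,\dots,m$ vanish at $0$. Thus $|G(z)|\lesssim\min(1,|z|)^{m+1}$. For $u\ne0$, let $\Delta=Z(x)-\sum_{j=0}^mw_jZ(x+t_ju)$. By (1),
$$
\|\Delta\|^2=\int|G(\omega\cdot u)|^2f(\omega)\,d\omega
\lesssim\int\frac{\min(1,|u||\omega|)^{2m+2}}{|\omega|^{2\nu+d}}\,d\omega
\asymp|u|^{2\nu}. \tag{5}
$$
The last step is a rescaling of $\omega$, and the integral converges because $0<\nu<m+1$.

*Choice of the line.* Let $\kappa=1+1/\sin\varphi$. We may assume $m\kappa h/\tau\le\rho$, since otherwise $M\le1\lesssim h^\nu$. Fix $x\in\Omega$. Its cone contains the closed ball with center $x+(h/\sin\varphi)\xi$ and radius $h$. By the definition of $h$, this ball contains a design point. Write that point as $x+\tau u$, so that $0<|u|\le\kappa h/\tau$. Since $m|u|\le\rho$, the points $x+u,\dots,x+mu$ also lie in the cone, and hence in $\Omega$.

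*Absorption.* We have $R(x+\tau u)=0$, so
$$
R(x)=\sum_{j=1}^mw_jR(x+ju)+\big(\Delta-E[\Delta\mid Z(\mathcal X)]\big).
$$
The last term has norm at most $\|\Delta\|$. By (4) and (5), $\|R(x)\|\le M/2+Ch^\nu$ for a constant $C$. Taking the supremum over $x$ gives $M\le2Ch^\nu$.

Finally, let $D=\operatorname{diam}\Omega$. For $n\ge2$, the $n$ open balls of radius $q_{\mathcal X}$ around the design points are disjoint and lie in a ball of radius $2D$. Hence $h\le Aq_{\mathcal X}\le2ADn^{-1/d}$. For $n=1$ we have $h\le D$. In both cases, $V(\mathcal X)\le|\Omega|M^2\lesssim n^{-2\nu/d}$. ∎

### A.3. Proof of Theorem 2(b)

Let $\mathcal X=\{x_1,\dots,x_n\}$ and $\ell=c_0n^{-1/d}$. Choose the constant $c_0\in(0,1]$ so that $n$ balls of radius $\ell$ have total volume at most $|\Omega|/2$. The points $x_0\in\Omega$ at distance greater than $\ell$ from $\mathcal X$ then fill at least half of $\Omega$. It suffices to show that $ER_{\mathcal X}(x_0)^2\gtrsim\ell^{2\nu}$ at each such point.

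Fix a nonzero smooth real function $\psi$ supported in $\{|t|\le1/2\}$. Its Fourier transform $\tilde\psi$ decays faster than any power. Since $\ell\le1$,
$$
f(\omega)\gtrsim\ell^{2\nu+d}(1+\ell|\omega|)^{-2\nu-d}\gtrsim\ell^{2\nu+d}|\tilde\psi(\ell\omega)|^2 .
$$
Write $R_{\mathcal X}(x_0)=\sum_{j=0}^nb_jZ(x_j)$ with $b_0=1$. By (1) and Plancherel's identity,
$$
ER_{\mathcal X}(x_0)^2\gtrsim\ell^{2\nu-d}\int\Big(\sum_{j=0}^nb_j\,\psi\Big(\frac{t-x_j}{\ell}\Big)\Big)^2dt\ \ge\ \ell^{2\nu}\int\psi^2 .
$$
The last inequality holds because the support of the term $j=0$ is disjoint from the supports of the other terms. ∎

## Appendix B. Cost of the MLGP design: proof of Theorem 3

Put
$$
s=\frac{2\nu}d,\qquad \theta=\Big(\frac{\lambda^2}a\Big)^{\frac1{1+s}},\qquad r=a\theta=\lambda^2\theta^{-s},\qquad N=\Big(\frac{2p\sigma^2S}{\epsilon^2}\Big)^{1/s}.
$$
Then $S=\sum_{i=0}^Kr^i$ and $n_i=\lceil N\theta^i\rceil$. The choice of $K$ gives $C_l^2\sigma^2\lambda^{2K}\le\epsilon^2/2$ and $\lambda^{2K}\asymp\epsilon^2$.

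By (2) and Theorem 2(a), the error is at most
$$
p\sigma^2N^{-s}S+\sigma^2|\Omega|\frac{\lambda^{2K+2}}{1-\lambda^2}
\le\frac{\epsilon^2}2+C_l^2\sigma^2\lambda^{2K}\le\epsilon^2 .
$$

Since $\theta<1$ and $S\ge r^K$, every $i\le K$ satisfies
$$
(N\theta^i)^s\ge(N\theta^K)^s\ge2p\sigma^2\lambda^{2K}/\epsilon^2\gtrsim1 .
$$
Rounding up therefore changes each $N\theta^i$ by a bounded factor, and
$$
C_\epsilon\asymp\sum_{i=0}^KN\theta^ia^i=NS\asymp\big(S^{1+s}/\epsilon^2\big)^{1/s}. \tag{6}
$$
Because $r^{1+s}=a^s\lambda^2=e^{\alpha s-\beta}$, the three regimes are $r<1$, $r=1$ and $r>1$. In these regimes we have, respectively,
$$
S\asymp1,\qquad S=K+1\asymp|\ln\epsilon^2|,\qquad S^{1+s}\asymp a^{sK}\lambda^{2K}\asymp a^{sK}\epsilon^2 .
$$
Substituting into (6), and using $a^K=(\lambda^{2K})^{-\alpha/\beta}\asymp\epsilon^{-2\alpha/\beta}$, gives the three stated orders. ∎

## Appendix C. Cost of competing designs

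### C.1. Proof of Theorem 4

Let $\mathcal X$ be the set of input sites. The observations $y_L(\mathcal X)$ are part of the data of the nested design $\mathcal X_0=\dots=\mathcal X_L=\mathcal X$. By Theorem 1, the right side of (2) for that design is at most $\epsilon^2$. Keeping only the terms $i=0$ and $i=L+1$, and applying Theorem 2(b), we obtain
$$
c\,\sigma^2n^{-2\nu/d}+\sigma^2|\Omega|\lambda^{2L+2}\le\epsilon^2 .
$$
Hence $n\gtrsim\epsilon^{-d/\nu}$ and $C_L\asymp(\lambda^{2L})^{-\alpha/\beta}\gtrsim\epsilon^{-2\alpha/\beta}$. Multiplying the two bounds proves the theorem. ∎

### C.2. Proof of Theorem 5

Keep $K,S,s,r$ from Appendix B. Let $(\mathcal X_j)_j$ be the competing design, with cost $B$ and highest nonempty level $L$. The sets $\mathcal U_i=\bigcup_{j\ge i}\mathcal X_j$ form a nested design whose data include the given data. Put $k_i=\max(1,\#\mathcal U_i)$. Theorems 1 and 2(b), together with $V(\emptyset)=|\Omega|$, give
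$$
\sum_{i=0}^K\lambda^{2i}k_i^{-s}\lesssim\epsilon^2,\qquad\lambda^{2L}\lesssim\epsilon^2\asymp\lambda^{2K}.
$$
The second bound implies $a^K\lesssim a^L\lesssim B$. Summing geometric series then gives
$$
\sum_{i=0}^Ka^ik_i\lesssim a^K+\sum_ja^j\,\#\mathcal X_j\lesssim B .
$$
Since $r^{1+s}=a^s\lambda^2$, Hölder's inequality yields
$$
S^{1+s}\le\Big(\sum_{i=0}^Ka^ik_i\Big)^s\ \sum_{i=0}^K\lambda^{2i}k_i^{-s}\lesssim B^s\epsilon^2 .
$$
By (6), $B\gtrsim C_\epsilon$. ∎
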